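# Balancing Multi-modal Sensor Learning at Optimal Oracle Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-modal model can be kept from neglecting a sensor by adding to its fusion loss a penalty, with weight $\lambda$, on the worst of its $K$ uni-modal optimality gaps. Fernando et al. smooth this penalty with a parameter $\mu$ and show that gradient descent finds an $\epsilon$-stationary point. Their iteration bound grows like $\lambda/(\mu\epsilon)$, and every iteration evaluates every modality. We give a deterministic method that meets the same criterion, without their Lipschitz continuity assumption, using
$$O\big((K\ell+\lambda L)\Delta/\epsilon+K\log K+K\log\log(1/\mu)\big)$$
encoder evaluations. Here $\ell$ and $L$ are the fusion and uni-modal smoothness constants, and $\Delta$ is the initial suboptimality. The cost of the penalty is no longer multiplied by $K$, and smoothing costs only an additive double logarithm. We prove a lower bound for randomized algorithms that matches every term except $K\log K$. We also sharpen the relation between the penalized and constrained problems, obtaining exact constants without Lipschitz gradients.

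## I. Introduction

Perception systems often encode each of $K\ge2$ sensor streams separately and combine the features in a fusion head. Joint training of such a model can leave informative modalities poorly learned [2], [3]. To prevent this, Fernando et al. [1] give each encoder its own auxiliary head and propose the MIMO objective
$$F(x)=f(x)+\lambda\mu\log\sum_{k=1}^K\exp\big(q_k(x_k)/\mu\big).\tag{1}$$
Here $f$ is the fusion loss, and $q_k$ is the optimality gap of modality $k$. As $\mu\downarrow0$, the second term tends to $\lambda\max_kq_k$.

### A. The cost of balancing modalities

Two theorems support (1) in [1]. The first shows, under a Polyak–Łojasiewicz (PL) condition, that approximate solutions with large $\lambda$ and $\mu=0$ have small gaps. The second, stated for $K=2$, shows that gradient descent reaches $\|\nabla F\|^2\le\epsilon$ in $O((\ell+\lambda L+\lambda\Gamma^2/\mu)\Delta/\epsilon)$ iterations if each $q_k$ is $\Gamma$-Lipschitz. The factor $1/\mu$ is the usual price of smoothing [4], [5]. The convergence bound is therefore weakest for the parameters that the first theorem recommends.

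General composite optimization does better. With exact subproblem solves, the prox-linear method needs $O((\ell+\lambda L)\Delta/\epsilon)$ iterations for every $\mu$ [6, Proposition 3.3]. This is the strongest earlier bound we know for (1) when only function and gradient evaluations are counted. However, each iteration evaluates all $K$ modalities, and the guarantee concerns the prox-gradient rather than $\nabla F$. Nonconvex finite maxima are also treated in [7]. Methods that save component evaluations for convex maxima appear in [8].

For the penalty relation, the closest results are [9] and [10]. They cover approximate global and exact local solutions, and [10] leaves approximate local solutions for future work. Stationarity without a PL condition is studied in [11].

### B. Our contributions

We strengthen both theorems of [1].

1. **Penalty relation.** Theorem 1 gives a gap bound for every $\lambda$ and $\mu$, attained with equality at $\mu=0$. It also covers approximate stationary points.
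2. **Convergence.** Theorem 2, our main result, gives the bound in the abstract. Compared with the prox-linear method, it divides the penalty term by $K$, makes the number of fusion gradients independent of $\lambda$, and controls $\nabla F$ itself.
3. **Optimality.** Theorem 3 shows that the two leading terms and the double logarithm are all necessary.

The method borrows several classical ideas. It freezes an expensive gradient, as in gradient sliding [13], and uses a master problem over trial points, as in Dantzig–Wolfe decomposition [14]. It exploits the sum of block curvatures, as in coordinate descent [15], and ends with the Newton–Polyak step [16]. The new ingredient is a two-query probe that describes one modality's response to all weights at once.

## II. Preliminaries

### A. Multi-modal sensor learning (MSL)

Write $x=(x_0,x_1,\dots,x_K)$. The block $x_0$ is the fusion head, and $x_k$ contains the encoder and auxiliary head of modality $k\in[K]$. Let $q_k=f_{m_k}-\min f_{m_k}$, where $f_{m_k}$ is the uni-modal loss. As in the late-fusion model of [1], $q_k$ depends only on $x_k$. The fusion loss may couple all blocks.

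A *fusion call* returns $f$ and $\nabla f$ at a point. A *uni-modal call* returns $q_k$ and $\nabla q_k$ at a point, for one $k$. We denote the numbers of calls by $N_{\rm mm}$ and $N_{\rm uni}$. A fusion call runs all encoders, so the number of *encoder evaluations* is $KN_{\rm mm}+N_{\rm uni}$. Arithmetic is exact and is not counted.

A point is *$\epsilon$-stationary* if $\|\nabla F(x)\|^2\le\epsilon$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $\operatorname{llog}t=\log\log(16+t)\ge1$.

### B. Lexicographic multi-objective optimization (MOO)

Let $Q(x)=\max_kq_k(x_k)$. The lexicographic problem minimizes $f$ subject to $Q=0$. Its relaxation at level $\delta$ is
$$\min_x f(x)\quad\text{s.t.}\quad Q(x)\le\delta.\tag{2}$$
For $\tau>0$, put $h_\tau(v)=\tau\log\sum_ke^{v_k/\tau}$. This function is convex, coordinatewise nondecreasing, and $1$-Lipschitz in the maximum norm. Its gradient $\sigma=\nabla h_\tau(v)$ is a probability vector, and
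$$\max_kv_k\le h_\tau(v)\le\langle\sigma,v\rangle+\tau\log K.\tag{3}$$
For $\mu=0$, we read (1) as $F=f+\lambda Q$.

## III. Balanced MSL via Level Windows

### A. Problem formulation

**Assumption 1 (PL condition).** For each $k$, there is $m_k>0$ such that $\|\nabla q_k\|^2\ge m_kq_k$ everywhere.

Define $A(x)=\sum_{k=1}^K\|\nabla_kf(x)\|/\sqrt{m_k}$ and $B=(\sum_k1/m_k)^{1/2}$.

**Theorem 1 (Sharp penalty relation).** *Let $f$ and the $q_k$ be continuously differentiable, let Assumption 1 hold, and let $\lambda>0$ and $\mu\ge0$.*

*(a) Suppose $x$ minimizes $F$ to within $\kappa\ge0$ on the closed ball of radius $r\in(0,\infty]$ around $x$. Put $\kappa'=\kappa+\lambda\mu\log K$. Then $x$ solves (2) with $\delta=Q(x)$ to within $\kappa'$ on that ball. If $A(\cdot)\le\bar A$ on the ball and $r\ge2B\sqrt{\kappa'/\lambda}$, then*
$$\sqrt{Q(x)}\le\bar A/\lambda+\sqrt{\kappa'/\lambda}.\tag{4}$$
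*For $\mu=0$ and any $\lambda,\kappa,\bar A,m_1,\dots,m_K$, some instance attains equality.*

*(b) If $\mu>0$ and $x$ is $\epsilon$-stationary, then*
$$\sqrt{Q(x)}\le\big(A(x)+B\sqrt\epsilon\big)/\lambda+\sqrt{\mu\log K}.\tag{5}$$

The proof is in Appendix A. For $\mu=0$ and $\lambda=1/\kappa$, part (a) gives $Q(x)\le(\bar A+1)^2\kappa^2$. This recovers [1, Theorem 1] with no smoothness constant. A global solution is a solution on every ball, so a local bound on $A$ suffices in that case too.

**Remark 1.** The PL and Lipschitz continuity assumptions of [1] hold together only if $q_k\equiv0$. Indeed, together they make $q_k$ bounded. If $y_t$ maximizes $q_k(y)-t\|y\|^2$, then $q_k(y_t)\to\sup q_k$ as $t\downarrow0$, while $\|\nabla q_k(y_t)\|^2\le4t\sup q_k$. The PL condition then forces $\sup q_k=0$. Lipschitz continuity must therefore be removed before a convergence theorem can be combined with the penalty relation.

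### B. Algorithm development

Convergence requires only the following assumption.

**Assumption 2 (Smoothness).** The function $f$ is $\ell$-smooth and each $q_k$ is $L$-smooth, with $\ell,L>0$. The initial point satisfies $F(x^{\rm init})-\inf F\le\Delta<\infty$.

Fix $\mu>0$ and set
$$g_k=\lambda q_k,\qquad\tau=\lambda\mu,\qquad M=\max\{\lambda L,2K\ell\},\qquad\eta=\frac{\sqrt\epsilon}{13},\qquad\nu=\frac{\eta^2}{2M}.$$
Then $F=f+h_\tau(g_1,\dots,g_K)$, and each $g_k$ is $M$-smooth.

**Why can the factor $K$ be avoided?** For fixed weights $\sigma$, the penalty gives block $k$ curvature at most $\sigma_kM$. These curvatures sum to $M$, which suggests updating one block at a time. But for small $\mu$, one update can change the weights completely. We therefore compute, for each block, the whole interval of weights at which it is nearly stationary.

**Freezing the fusion gradient.** A round starts at a point $b$, with $p=\nabla f(b)$. For $k=0,\dots,K$, let
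$$\phi_k(y)=\langle p_k,y-b_k\rangle+\ell\|y-b_k\|^2,$$
and let $\phi(x)=\sum_{k=0}^K\phi_k(x_k)$. Smoothness gives
$$f(x)\le f(b)+\phi(x)-\tfrac\ell2\|x-b\|^2.\tag{6}$$

**Probing a modality.** Each block $k\in[K]$ stores a queried point $a_k$, its *anchor*, and a number $v_k$, its *level*. To *move* the block to a queried point $y$ means to set $a_k=y$ and $v_k=g_k(y)$.

A probe always starts with $v_k=g_k(a_k)$. Write $a=a_k$, $\gamma=g_k(a)$, $w=\nabla g_k(a)$ and $P=\nabla\phi_k(a)$. For $s\in[0,1]$, define
$$y(s)=a-\frac{P+sw}{M(s+1/K)},\qquad R(s)=\frac{\|P+sw\|^2}{2M(s+1/K)}.$$
The function $R$ is convex, so $I=\{s\in[0,1]:R(s)\le\nu\}$ is empty or a closed interval.

- **(P1)** If $I$ is empty, let $s^*$ minimize $R$ on $[0,1]$. Query $y(s^*)$, move there, and restart the probe.
- **(P2)** Otherwise write $I=[\alpha,\beta]$. Set $y^+=y(\alpha)$ if $\alpha>0$, and $y^+=a$ if $\alpha=0$. Set $y^-=y(\beta)$ if $\beta<1$, and $y^-=a$ if $\beta=1$. Query both *trial points*. If $\alpha>0$ and $g_k(y^+)\le\gamma$, move to $y^+$ and restart. Otherwise, if $\beta<1$ and $g_k(y^-)\ge\gamma$, move to $y^-$ and restart.
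- **(P3)** If no restart occurs, return the *window* $W_k=[g_k(y^-),g_k(y^+)]$ and the convex model
$$\psi_k(u)=\phi_k(a)-\alpha(u-\gamma)_++\beta(\gamma-u)_+.$$

**Coordinating the levels.** The master problem is
$$\min_{v\in W_1\times\dots\times W_K}\Psi(v),\qquad\Psi(v)=\sum_{k=1}^K\psi_k(v_k)+h_\tau(v).\tag{7}$$
It needs no oracle calls and reduces to a scalar problem. Indeed,
$$h_\tau(v)=\min_t\Big\{t-\tau+\tau\sum_ke^{(v_k-t)/\tau}\Big\}.$$
For fixed $t$, the optimal $v_k$ is obtained by clipping $\gamma$ to $[t+\tau\log\alpha,\,t+\tau\log\beta]$ and then to $W_k$, where $\log0=-\infty$.

Levels are converted to parameters as follows. If $v_k=g_k(a_k)$, set $J_k=\{a_k\}$ and $\hat x_k=a_k$. Otherwise, let $y$ be the trial point whose value lies on the same side of $g_k(a_k)$ as $v_k$, and let $J_k$ be the segment $[a_k,y]$. Define $z\in(0,1]$ and $\hat x_k$ by
$$v_k=(1-z)g_k(a_k)+zg_k(y),\qquad\hat x_k=(1-z)a_k+zy.\tag{8}$$
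For the fusion head, set $\hat x_0=b_0-p_0/(2\ell)$.

**Polishing.** The following procedure runs once, at the end.

- **(F1)** For each $k$ with $J_k\ne\{a_k\}$, bisect $J_k$ a total of $\lceil\frac12\log_2K\rceil$ times, keeping $v_k$ between the endpoint values of $g_k$. Interpolate on the last segment as in (8) to obtain $y_k$. If $J_k=\{a_k\}$, take $y_k=a_k$. Query every $y_k$.
- **(F2)** Let $Z=\{k:\|\nabla g_k(y_k)\|\le2\eta\}$. Set $\zeta=0$ if $Z$ is empty, and otherwise set
$$\zeta=\tau\log\frac{\sum_{k\in Z}e^{g_k(y_k)/\tau}}{\sum_{k\in Z}e^{v_k/\tau}}.$$
- **(F3)** Set $x_0=\hat x_0$ and $x_k=y_k$ for $k\in[K]$. For each $k\notin Z$, while $|g_k(x_k)-v_k-\zeta|$ exceeds $\bar e=\tau\eta/(4\|p\|+32\eta)$, update
$$x_k\leftarrow x_k-\frac{g_k(x_k)-v_k-\zeta}{\|\nabla g_k(x_k)\|^2}\nabla g_k(x_k).$$

Newton's method may be slow on blocks with small gradients. These blocks stay fixed, and the common shift $\zeta$ compensates for their level errors.

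> **Algorithm 1: Windowed MIMO**
>
> **Input:** $x^{\rm init},\epsilon,\lambda,\mu,\ell,L$. Set $b=x^{\rm init}$.
>
> 1. Make a fusion call at $b$. For each $k\in[K]$, query $b_k$ and set $a_k=b_k$, $v_k=g_k(b_k)$. Then probe every block.
> 2. Replace $v$ by a solution of (7).
> 3. If some $v_k\ne g_k(a_k)$ is an endpoint of $W_k$, move that block to the corresponding trial point, probe it, and go to Step 2.
> 4. Form $\hat x$. If $\|\hat x-b\|>\eta/\ell$, set $b=\hat x$ and go to Step 1.
> 5. Run (F1)–(F3) and **output** $x$.

A *round* consists of Steps 1–4 with a fixed $b$.

**Proposition 1 (One round).** *Under Assumption 2, every round ends. If it makes $n$ moves, it uses at most $3K+2n$ uni-modal calls, and*
$$F(\hat x)\le F(b)-n\nu+\frac{K\nu}4-\frac\ell2\|\hat x-b\|^2.\tag{9}$$
*At the end of the round, let $\sigma=\nabla h_\tau(v)$ and $s_k=\sigma_k+1/K$. Then each $J_k$ has length at most $\eta\sqrt K/M$, and*
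$$\|\nabla\phi_k(y)+\sigma_k\nabla g_k(y)\|\le2\eta\sqrt{s_k}\qquad\text{for all }y\in J_k.\tag{10}$$

Proposition 1 is proved in Appendix B. It leads to our main theorem, proved in Appendix C.

**Theorem 2 (Convergence).** *Let Assumption 2 hold, and put $G_0=\|\nabla f(x^{\rm init})\|$. For all $\lambda,\mu,\epsilon>0$, Algorithm 1 outputs an $\epsilon$-stationary point of $F$, with*
$$N_{\rm mm}\le1+\frac{400\,\ell\Delta}{\epsilon},$$
$$KN_{\rm mm}+N_{\rm uni}=O\!\left(\frac{(K\ell+\lambda L)\Delta}{\epsilon}+K\log K+K\operatorname{llog}\frac{\epsilon+G_0\sqrt\epsilon}{\lambda^2L\mu}\right).\tag{11}$$
*The implied constant is universal.*

The two theorems can now be combined.

**Corollary 1 (Balanced solutions).** *Let Assumptions 1 and 2 hold, with $m_k\ge m$, $\|\nabla f\|\le G$ everywhere, and $\epsilon\le G^2$. Given $\delta>0$, take $\lambda=4G\sqrt{K/(m\delta)}$ and $0<\mu\le\delta/(4\log K)$. The output of Algorithm 1 has multipliers $u_k\ge0$ such that*
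$$Q(x)\le\delta,\qquad\Big\|\nabla f(x)+\sum_ku_k\nabla_xq_k(x_k)\Big\|^2\le\epsilon,\qquad\sum_ku_k\big(Q(x)-q_k(x_k)\big)\le\lambda\mu\log K.$$
*The leading term in (11) is $O\big((K\ell+GL\sqrt{K/(m\delta)})\Delta/\epsilon\big)$. If $Q(x^{\rm init})\le\delta$, one may take $\Delta=f(x^{\rm init})-\inf f+5G\sqrt{K\delta/m}$.*

*Proof.* Take $u=\lambda\nabla h_\mu(q_1(x_1),\dots,q_K(x_K))$. The first inequality follows from (5), since $A(x)\le BG$ and $B\le\sqrt{K/m}$. The second is Theorem 2, and the third follows from (3). Finally, $\inf F\ge\inf f$, and $Q(x^{\rm init})\le\delta$ gives $F(x^{\rm init})\le f(x^{\rm init})+5\lambda\delta/4$. ∎

## IV. Optimality and Comparison with Baselines

**Theorem 3 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Suppose $\lambda L\Delta\ge CK\epsilon$ and $0<\lambda^2L\mu\log K\le\epsilon$. Consider a randomized algorithm that makes at most $N_{\rm mm}$ fusion calls and $N_{\rm uni}$ uni-modal calls. If it finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 2, in every dimension, then*
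$$N_{\rm mm}\ge c\,\frac{\ell\Delta}{\epsilon}-1,\qquad N_{\rm uni}\ge c\left(\frac{\lambda L\Delta}{\epsilon}+K\operatorname{llog}\frac{\epsilon}{\lambda^2L\mu}\right).$$
*The second bound already holds for instances with $G_0\le256\sqrt\epsilon$.*

The proof is in Appendix D. The terms proportional to $1/\epsilon$ are reductions from [12]. The double logarithm needs a new construction.

In the range of Theorem 3, the bound (11) is therefore optimal up to a constant factor, provided that $(K\ell+\lambda L)\Delta/\epsilon\ge K\log K$ and that $G_0/\sqrt\epsilon$ is bounded by a fixed polynomial in $\epsilon/(\lambda^2L\mu)$.

**Comparison with baselines.** The table shows the leading costs. The first row extends the two-modality bound of [1] to general $K$.

| Method | Quantity made small | Encoder evaluations |
|---|---|---|
| MIMO [1] | $\nabla F$ | $K(\ell+\lambda L+\lambda\Gamma^2/\mu)\Delta/\epsilon$ |
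| Prox-linear [6] | prox-gradient | $K(\ell+\lambda L)\Delta/\epsilon$ |
| Algorithm 1 | $\nabla F$ | $(K\ell+\lambda L)\Delta/\epsilon$ |
| Lower bound | $\nabla F$ | $(K\ell+\lambda L)\Delta/\epsilon$ |

For problem (2), another baseline is the penalty method of [9], applied to $\sum_kq_k$ with weight of order $G/\sqrt{m\delta}$. Its standard analysis gives $O\big(K(\ell+GL/\sqrt{m\delta})\Delta/\epsilon\big)$ encoder evaluations. Corollary 1 divides the $\delta$-dependent term by $\sqrt K$ and keeps the same exponents of $\delta$ and $\epsilon$.

## V. Conclusions and Future Work

We determined the oracle complexity of the smoothed MIMO objective, up to an additive $K\log K$ term and the role of $G_0$ inside a double logarithm. In late fusion, the leading cost of the worst-modality penalty does not grow with the number of modalities. We do not know whether $K\log K$ is necessary. Our lower bound does not impose the PL condition, so we make no optimality claim for Corollary 1. Stochastic gradients and an empirical study remain for future work.

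## References

[1] H. Fernando, Q. Xiao, P. Ram, Y. Zhou, H. Samulowitz, N. Baracaldo, and T. Chen, "Balancing multi-modal sensor learning via multi-objective optimization," arXiv:2511.06686.

[2] W. Wang, D. Tran, and M. Feiszli, "What makes training multi-modal classification networks hard?" *CVPR*, 2020.

[3] X. Peng, Y. Wei, A. Deng, D. Wang, and D. Hu, "Balanced multimodal learning via on-the-fly gradient modulation," *CVPR*, 2022.

[4] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[5] X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang, "Smooth Tchebycheff scalarization for multi-objective optimization," arXiv:2402.19078.

[6] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, 2019; arXiv:1605.00125.

[7] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, "Efficient algorithms for smooth minimax optimization," *NeurIPS*, 2019.

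[8] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," arXiv:2311.10886.

[9] H. Shen, Q. Xiao, and T. Chen, "On penalty-based bilevel gradient descent method," arXiv:2302.05185.

[10] P. Chen, X. Shi, R. Jiang, and J. Wang, "Penalty-based methods for simple bilevel optimization under Hölderian error bounds," arXiv:2402.02155.

[11] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari, "On the complexity of finding stationary points in nonconvex simple bilevel optimization," arXiv:2507.23155.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020; arXiv:1710.11606.

[13] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[14] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Oper. Res.*, 1960.

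[15] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[16] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, 1969.

[17] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

[18] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

## Appendix A. Proof of Theorem 1

We first record a standard error bound, in the spirit of [17], [18]. For every $u\ge0$,
$$\operatorname{dist}\big(x_k,\{\sqrt{q_k}\le u\}\big)\le\frac2{\sqrt{m_k}}\big(\sqrt{q_k(x_k)}-u\big)_+.\tag{12}$$
To prove it, fix $0<\theta<\sqrt{m_k}/2$. The continuous coercive function $(\sqrt{q_k(y)}-u)_++\theta\|y-x_k\|$ has a minimizer $y$. If $\sqrt{q_k(y)}>u$, then $\|\nabla\sqrt{q_k}(y)\|\ge\sqrt{m_k}/2>\theta$, so a short step against this gradient would lower the function. Hence $\sqrt{q_k(y)}\le u$. Comparison with $x_k$ gives $\theta\|y-x_k\|\le(\sqrt{q_k(x_k)}-u)_+$. Letting $\theta\uparrow\sqrt{m_k}/2$ proves (12).

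**Part (a).** By (3), $x$ minimizes $f+\lambda Q$ on the ball to within $\kappa'$. Thus $f(x)\le f(y)+\kappa'$ for every $y$ in the ball with $Q(y)\le Q(x)$. This is the first claim.

Let $s=\sqrt{Q(x)}$. We may assume $s>\sqrt{\kappa'/\lambda}$, since otherwise (4) holds. Take $0<t\le\min\{s,r/(2B)\}$. By (12), there is a point $y$ with
$$y_0=x_0,\qquad Q(y)\le(s-t)^2,\qquad\|y_k-x_k\|\le2t/\sqrt{m_k}\quad(k\in[K]).$$
It lies in the ball, since $\|y-x\|\le2tB$. Integrating $\nabla f$ along $[x,y]$ gives $f(y)-f(x)\le2t\bar A$. Hence $\lambda(2st-t^2)\le2t\bar A+\kappa'$, that is,
$$s\le\frac{\bar A}\lambda+\frac t2+\frac{\kappa'}{2\lambda t}.$$
Taking $t=\sqrt{\kappa'/\lambda}$, or $t\downarrow0$ when $\kappa'=0$, proves (4).

For equality, use scalar blocks with $q_k=m_kx_k^2/4$ and $f=-\sum_kG_kx_k$, where $G_k\ge0$ and $\sum_kG_k/\sqrt{m_k}=\bar A$. The minimum of $F$ on $\{Q=s^2\}$ is $\lambda(s-\bar A/\lambda)^2-\bar A^2/\lambda$. For $s=\bar A/\lambda+\sqrt{\kappa/\lambda}$, this equals $\min F+\kappa$.

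**Part (b).** Let $\sigma=\nabla h_\mu(q_1,\dots,q_K)$, with all functions evaluated at $x$. Since $\nabla_kF=\nabla_kf+\lambda\sigma_k\nabla q_k$, the PL condition gives
$$\lambda\sigma_k\sqrt{m_kq_k}\le\|\nabla_kf\|+\|\nabla_kF\|.$$
Divide by $\sqrt{m_k}$, sum, and apply Cauchy–Schwarz to obtain $\lambda\sum_k\sigma_k\sqrt{q_k}\le A(x)+B\sqrt\epsilon$. By (3), $\sum_k\sigma_k(Q-q_k)\le\mu\log K$. Now average $\sqrt Q\le\sqrt{q_k}+\sqrt{Q-q_k}$ with weights $\sigma_k$, and apply Jensen's inequality to the last term. This gives (5). ∎

## Appendix B. Proof of Proposition 1

We use the standard interpolation bound for an $M$-smooth function $g$:
$$\big|g((1-z)a+zy)-(1-z)g(a)-zg(y)\big|\le\tfrac M8\|y-a\|^2,\qquad z\in[0,1].\tag{13}$$

**Step 1: trial points.** In the notation of the probe, put
$$d(s)=y(s)-a,\qquad D(s)=\langle w,d(s)\rangle+\tfrac M2\|d(s)\|^2.$$
Direct calculation gives
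$$R'(s)=-D(s),\qquad\langle P,d(s)\rangle+\tfrac M{2K}\|d(s)\|^2+sD(s)=-R(s).$$
Since $g_k$ is $M$-smooth and $\ell\le M/(2K)$, it follows that
$$g_k(y(s))-\gamma\le D(s),\qquad\phi_k(y(s))-\phi_k(a)\le-R(s)-sD(s).\tag{14}$$

Suppose $I=[\alpha,\beta]$. If $\alpha>0$, then $R(\alpha)=\nu$ and $R'(\alpha)\le0$, so $D(\alpha)\ge0$. Likewise, if $\beta<1$, then $R(\beta)=\nu$ and $D(\beta)\le0$. At either such endpoint $s$,
$$\|d(s)\|=\frac{\eta}{M\sqrt{s+1/K}}\le\frac{\eta\sqrt K}M.\tag{15}$$

When the probe returns, $\alpha>0$ implies $g_k(y^+)>\gamma$, and $\beta<1$ implies $g_k(y^-)<\gamma$. Therefore (14) shows that each trial point $y\ne a$ satisfies
$$\phi_k(y)\le\psi_k(g_k(y))-\nu.\tag{16}$$

**Step 2: every move lowers $\Psi$ by at least $\nu$.** Until a block's probe returns, read $\psi_k(v_k)$ as $\phi_k(a_k)$. This agrees with the returned model. Initially $\Psi=F(b)-f(b)$, and solving (7) never increases $\Psi$. There are three kinds of move.

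- *A move in (P1).* Optimality of $s^*$ gives $D(s^*)\le0$ if $s^*=0$, $D(s^*)=0$ if $0<s^*<1$, and $D(s^*)\ge0$ if $s^*=1$. In all cases, $s^*D(s^*)=D(s^*)_+$. The term $h_\tau(v)$ rises by at most $D(s^*)_+$. By (14), $\Psi$ falls by at least $R(s^*)>\nu$.
- *A move in (P2).* For a move to $y^+$, the level does not rise and $D(\alpha)\ge0$. For a move to $y^-$, we have $0\le g_k(y^-)-\gamma\le D(\beta)\le0$. In both cases $h_\tau(v)$ does not rise, and (14) shows that $\phi_k$ falls by at least $\nu$.
- *A move in Step 3 of the algorithm.* The levels do not change, and (16) gives the decrease.

**Step 3: descent and termination.** The point $\hat x$ can be formed at any time during the round. Convexity of $\phi_k$, linearity of $\psi_k$ on each side of $g_k(a_k)$, and (16) give $\phi_k(\hat x_k)\le\psi_k(v_k)$. By (13) and (15),
$$|g_k(\hat x_k)-v_k|\le\frac{K\eta^2}{8M}=\frac{K\nu}4.$$
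Also $\phi_0(\hat x_0)\le0$. Combining these facts with (6) yields
$$F(\hat x)\le f(b)+\Psi(v)+\frac{K\nu}4-\frac\ell2\|\hat x-b\|^2.$$
By Step 2, this proves (9) after any number $n$ of moves. Since $F$ is bounded below, $n$ is bounded, and the round ends.

The initial anchors cost $K$ calls. Each of the $K+n$ anchors generates at most two further calls, and every later anchor has already been queried. The total is at most $3K+2n$.

**Step 4: the final weights.** We claim that $\sigma_k\in[\alpha,\beta]$ for each block at the end of the round.

If $v_k>\gamma$, then $v_k$ is interior to $W_k$, and optimality in (7) gives $\sigma_k=\alpha$. Similarly, $v_k<\gamma$ gives $\sigma_k=\beta$.

Now let $v_k=\gamma$. If $\alpha>0$, the window extends above $\gamma$, so the right derivative $\sigma_k-\alpha$ of $\Psi$ is nonnegative. If $\beta<1$, it extends below $\gamma$, so the left derivative $\sigma_k-\beta$ is nonpositive. When $\alpha=0$ or $\beta=1$, the corresponding inequality is automatic. This proves the claim.

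Consequently, $\|P+\sigma_kw\|\le\eta\sqrt{s_k}$. Moreover, $J_k$ is either $\{a_k\}$ or $[a_k,y(\sigma_k)]$, so its length is at most $\eta/(M\sqrt{s_k})\le\eta\sqrt K/M$. The function $\phi_k+\sigma_kg_k$ is $Ms_k$-smooth, so its gradient changes by at most $\eta\sqrt{s_k}$ along $J_k$. This proves (10). ∎

## Appendix C. Proof of Theorem 2

**Step 1: cost of the rounds.** Since $M\ge2K\ell$, we have $K\nu/4\le\eta^2/(16\ell)$. If a round ends with $\|\hat x-b\|>\eta/\ell$, then (9) gives
$$F(b)-F(\hat x)\ge n\nu+\tfrac7{16}\ell\|\hat x-b\|^2.\tag{17}$$
The number of rounds, which equals $N_{\rm mm}$, is therefore at most
$$1+\frac{16\ell\Delta}{7\eta^2}\le1+\frac{400\ell\Delta}{\epsilon}.$$
Summing (17), and using (9) for the last round, bounds the total number of moves by $\Delta/\nu+K/4$. All rounds together thus cost $O(K+M\Delta/\epsilon)$ encoder evaluations.

The right side of (17) is also at least $7\eta\|\hat x-b\|/16$. Hence the last center satisfies $\|b-x^{\rm init}\|\le16\Delta/(7\eta)$, and its gradient $p$ satisfies
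$$\|p\|+8\eta\le(G_0+8\eta)(1+\ell\Delta/\eta^2).\tag{18}$$

**Step 2: cost of polishing.** The last segments in (F1) have length at most $\eta/M$. By (13), $|g_k(y_k)-v_k|\le\eta^2/(8M)$. It follows that $|\zeta|\le\eta^2/(8M)$.

Fix $k\notin Z$. Let $z_j$ be the iterates in (F3), and put
$$\theta_j=\frac{M}{2\eta^2}\,|g_k(z_j)-v_k-\zeta|.$$
Then $\theta_0\le1/8$. Whenever $\|\nabla g_k(z_j)\|\ge\eta$, the update formula and smoothness give
$$\|z_{j+1}-z_j\|\le2\eta\theta_j/M,\qquad\theta_{j+1}\le\theta_j^2.$$
We have $\|\nabla g_k(z_0)\|>2\eta$ and $\sum_{j\ge0}8^{-2^j}\le1/7$. Induction therefore shows that, for all $j$,
$$\theta_j\le8^{-2^j},\qquad\|z_j-y_k\|\le\frac\eta{3M},\qquad\|\nabla g_k(z_j)\|\ge\eta.\tag{19}$$
The iteration has stopped once $8^{2^j}\ge8\eta(\|p\|+8\eta)/(M\tau)$.

Now use (18), the inequality $M\tau\ge\lambda^2L\mu$, and the bound $\operatorname{llog}(u(1+t))\le\operatorname{llog}u+t$ for $u,t\ge0$. The number of Newton steps per block is
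$$O\Big(\operatorname{llog}\frac{\epsilon+G_0\sqrt\epsilon}{\lambda^2L\mu}+\frac{\ell\Delta}\epsilon\Big).$$
Step (F1) uses $O(K\log K)$ calls in total. This proves (11).

**Step 3: stationarity.** Let $x$ be the output, and let $\tilde\sigma=\nabla h_\tau(g_1(x_1),\dots,g_K(x_K))$. Define block vectors $r$ and $e$ by $r_0=e_0=0$ and
$$r_k=\nabla\phi_k(x_k)+\sigma_k\nabla g_k(x_k),\qquad e_k=(\tilde\sigma_k-\sigma_k)\nabla g_k(x_k).$$
Since $\nabla\phi_0(x_0)=0$,
$$\nabla F(x)=\big(\nabla f(x)-\nabla\phi(x)\big)+r+e.\tag{20}$$

*The first term.* Both $y_k$ and $\hat x_k$ lie in $J_k$. By (19), $\|x_k-\hat x_k\|\le4\eta\sqrt K/(3M)$. Thus $\|x-\hat x\|\le2\eta/(3\ell)$, and the stopping test gives $\|x-b\|\le5\eta/(3\ell)$. As $\nabla\phi(x)=p+2\ell(x-b)$,
$$\|\nabla f(x)-\nabla\phi(x)\|\le5\eta,\qquad\|\nabla\phi(x)\|\le\|p\|+4\eta.$$

*The term $r$.* By (10), (19) and $s_k\le2$,
$$\|r_k\|\le2\eta\sqrt{s_k}+\eta s_k/3\le\tfrac52\eta\sqrt{s_k}.$$
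Since $\sum_ks_k=2$, we get $\|r\|\le4\eta$. In particular, the block vector $(\sigma_k\nabla g_k(x_k))_k$ has norm at most $\|p\|+8\eta$.

*The term $e$.* The blocks of $e$ in $Z$ have total norm at most $2\eta\|\tilde\sigma-\sigma\|\le2\sqrt2\,\eta\le3\eta$.

For the other blocks, we compare the weights. By the choice of $\zeta$ and the stopping rule in (F3), the sum $\sum_j\exp(g_j(x_j)/\tau)$ is within a factor $\exp(\bar e/\tau)$ of $\sum_j\exp((v_j+\zeta)/\tau)$. The same holds for each individual term with $k\notin Z$. For these $k$, we obtain $|\log(\tilde\sigma_k/\sigma_k)|\le2\bar e/\tau\le1$, and hence
$$|\tilde\sigma_k-\sigma_k|\le(4\bar e/\tau)\,\sigma_k.$$
The blocks of $e$ outside $Z$ therefore have total norm at most $(4\bar e/\tau)(\|p\|+8\eta)=\eta$.

Substituting in (20) gives $\|\nabla F(x)\|\le5\eta+4\eta+3\eta+\eta=\sqrt\epsilon$. ∎

## Appendix D. Proof of Theorem 3

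**Step 1: the terms proportional to $1/\epsilon$.** We use the following case of [12, Theorem 2 and its proof]. There is a universal $c_0>0$ such that, for all $L',\Delta,\rho>0$, there is a family of $L'$-smooth functions $H$ with $H(0)-\min H\le\Delta$ and the following property. Any randomized algorithm needs, in the worst case, at least $c_0L'\Delta/\rho^2$ queries to query a point with $\|\nabla H\|\le\rho$ with probability above $1/2$. The family consists of rotations of one coercive function, so revealing $\min H$ gives no information.

Take $f=H$, $q_k\equiv0$, $L'=\ell$ and $\rho=\sqrt\epsilon$. Counting the output as one more query gives $N_{\rm mm}\ge c_0\ell\Delta/\epsilon-1$.

Next take $f=0$, $g_1=H-\min H$ and $g_k\equiv0$ for $k>1$, with $L'=\lambda L$ and $\rho=2\sqrt\epsilon$. The initial suboptimality of $F$ is at most $\Delta$. At an $\epsilon$-stationary point, $\sigma_1\|\nabla H\|\le\sqrt\epsilon$. If $\sigma_1\ge1/2$, then $\|\nabla H\|\le\rho$. Otherwise $g_1\le\tau\log K$, so
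$$\|\nabla H\|^2\le2\lambda Lg_1\le2\lambda^2L\mu\log K\le\rho^2.$$
Hence, for sufficiently large $C$,
$$N_{\rm uni}\ge\frac{c_0\lambda L\Delta}{4\epsilon}-1\ge\frac{c_0\lambda L\Delta}{8\epsilon}\ge K.\tag{21}$$

**Step 2: a random instance.** We first work in normalized units, with scalar blocks and an arbitrary temperature $\tilde\tau>0$. Let
$$\omega_n=2^{-2\cdot5^n},\qquad\chi(t)=\big((1-t^2)_+\big)^2,\qquad B_0(t)=\int_0^t\min\{u_+/2,1\}\,du.$$
With independent coefficients $\xi_{k,n,i}$ uniform on $[0,1]$, define
$$\tilde g_k(t)=B_0(t)+\sum_{n\ge1}\sum_{i\ge0}\xi_{k,n,i}\,\omega_n^3\,\chi(t/\omega_n-i),$$
$$\tilde f(x)=-\frac1K\sum_{k=1}^Kx_k,\qquad\tilde F=\tilde f+h_{\tilde\tau}(\tilde g_1,\dots,\tilde g_K).$$

The bump $\chi$ is $8$-smooth and $2$-Lipschitz, and it is at least $1/2$ on $[-1/2,1/2]$. At any point, at most two bumps of each scale are nonzero. The double sum therefore takes values in $[0,1]$, has slope at most $\iota=2^{-17}$ in absolute value, and is $\frac12$-smooth. Thus each $\tilde g_k$ is $1$-smooth, satisfies $|\tilde g_k'|\le1+\iota$, and has minimum $0$.

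Start at $(2,\dots,2)$, where $\tilde F\le\tilde\tau\log K$. Since $B_0(t)\ge t-1$, Jensen's inequality gives $\inf\tilde F\ge\tilde\tau\log K-1$. The initial suboptimality is at most $1$.

**Step 3: stationarity forces nearly equal values.** Suppose $\|\nabla\tilde F(x)\|^2\le2^{-16}/K$. Let $\sigma$ be the softmax weights at $x$, and put
$$u_k=K\sigma_k,\qquad\rho_k=|u_k\tilde g_k'(x_k)-1|.$$
By Cauchy–Schwarz, the average of the $\rho_k$ is at most $2^{-8}$. The slope bound gives $1-u_k\le\rho_k+\iota$. The $u_k$ have average $1$, so the average of $|u_k-1|$ is at most $2(2^{-8}+\iota)$.

Call block $k$ *balanced* if $\rho_k+|u_k-1|\le1/2$. The average of this quantity is below $2^{-6}$, so fewer than $K/32$ blocks are unbalanced. A balanced block has $u_k\in[1/2,3/2]$ and $\tilde g_k'(x_k)\ge1/3$, which implies $x_k>0$. Any two balanced blocks satisfy
$$|\tilde g_k(x_k)-\tilde g_{k'}(x_{k'})|=\tilde\tau\,|\log(u_k/u_{k'})|\le2\tilde\tau.\tag{22}$$

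**Step 4: nearly equal values require many queries.** Fusion calls reveal nothing about the coefficients. Strengthen the uni-modal oracle so that a query reveals the coefficients of all bumps that are nonzero at the query point. These determine the value and derivative there.

Add an initial query at $0$ in each block. It determines $\tilde g_k$ on $(-\infty,0]$, so we may replace every negative query by a query at $0$. Also add a final query in each block at the positive part of the output coordinate.

Fix two blocks. Let $U_i$ be the value at the $i$th query in the first, and $V_j$ the value at the $j$th query in the second. We claim that, with probability at least $9/10$,
$$|U_i-V_j|\ge\omega_{i+j}^4\quad\text{whenever both queries are made.}\tag{23}$$

Fix $i,j$ and put $n=i+j$. Let $E_{ij}$ be the event that both queries are made, the later one is at distance at least $2\omega_n$ from all earlier queries in its block, and $|U_i-V_j|<\omega_n^4$.

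At such a later query, some bump of scale $n$ has $\chi\ge1/2$. This bump vanishes at all earlier queries in the block, so its coefficient has not been revealed. Given the random seed, the history and all other coefficients, that coefficient is still uniform on $[0,1]$. The returned value thus has conditional density at most $2/\omega_n^3$, and $\Pr(E_{ij})\le4\omega_n$. The union of all these events has probability at most $\sum_{n\ge2}4(n-1)\omega_n<1/10$.

Suppose none of them occurs. We prove (23) by induction on $n=i+j$. By symmetry, let the query giving $U_i$ be the later one. If it is at distance at least $2\omega_n$ from all earlier queries in its block, then (23) holds because $E_{ij}$ fails. This covers $n=2$. Otherwise, it is within $2\omega_n$ of a query $i'<i$. Since the $\tilde g_k$ are $2$-Lipschitz and $\omega_n=\omega_{n-1}^5$,
$$|U_i-V_j|\ge|U_{i'}-V_j|-4\omega_n\ge\omega_{n-1}^4-4\omega_n\ge\omega_n^4.$$
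This proves the claim.

Now fix $\lfloor K/2\rfloor\ge K/3$ disjoint pairs of blocks. By Markov's inequality, with probability at least $4/5$, at least half of the pairs satisfy (23). If the algorithm reaches the accuracy of Step 3 with probability at least $2/3$, both events occur in some run.

In that run, at least $K/6-K/32\ge K/12$ pairs consist of two balanced blocks and satisfy (23). Let $n$ be the number of queries in such a pair, including the four added ones. Applying (22) and (23) to the final queries gives $\omega_n^4\le2\tilde\tau$. Hence, for $\tilde\tau<1/4$,
$$N_{\rm uni}\ge\frac K{12}\Big(\log_5\log_2\frac1{2\tilde\tau}-6\Big).\tag{24}$$

**Step 5: rescaling.** Set
$$S=\frac{2^{16}K\epsilon}{\lambda L},\qquad T=\sqrt{\frac S{\lambda L}},\qquad\tilde\tau=\frac{\lambda\mu}S,$$
and define $f(x)=S\tilde f(x/T)$ and $g_k(t)=S\tilde g_k(t/T)$. Then $F(x)=S\tilde F(x/T)$. Each $q_k=g_k/\lambda$ is $L$-smooth with minimum $0$, and $f$ is linear with $G_0=256\sqrt\epsilon$. For $C\ge2^{16}$, the initial suboptimality is at most $S\le\Delta$.

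Under this scaling, $\epsilon$-stationarity of $F$ is exactly the accuracy of Step 3. Also $1/(2\tilde\tau)=2^{15}K\epsilon/(\lambda^2L\mu)$. If $\operatorname{llog}(\epsilon/(\lambda^2L\mu))$ exceeds a suitable universal constant, (24) gives
$$N_{\rm uni}=\Omega\Big(K\operatorname{llog}\frac{\epsilon}{\lambda^2L\mu}\Big).$$
Otherwise the same bound follows from $N_{\rm uni}\ge K$ in (21). Averaging this bound with (21) completes the proof. ∎
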